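\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hz}{\hat{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\la}{\underline{a}}
\newcommand{\ua}{\overline{a}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE \bf The Price of Granularity in Tolling of Traffic Networks\\ with Mixed Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roads carry many kinds of human-driven and automated vehicles, and each kind congests a road differently. Charging every vehicle type its own price can remove the inefficiency of selfish routing, but a real tariff has only a few vehicle classes. This work determines what such tariffs can achieve. For affine latencies we solve the problem on every network and for every grouping of types into classes. The best attainable worst-equilibrium cost is that of a planner who dictates how many vehicles of each class use each road, while an adversary decides which vehicles they are. Fixed tolls attain this value, and no flow-dependent tolls improve on it. For latencies of degree $\sigma$ and asymmetry $k$, we then show that the worst-case price of committing to $q$ classes per road is exactly $k^{\sigma/q}$. Tailoring the classes to the demand gains at most a factor independent of $k$. Finally, for tolls designed with no knowledge of the network or the demand, we find the optimal classes, the optimal tolls and the exact Price of Anarchy. It has order $k^{\theta/(1-\theta^q)}$, where $\theta=\sigma/(\sigma+1)$.
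\end{abstract}

\section{INTRODUCTION}

Automated vehicles can follow more closely than human drivers, by a margin that depends on the technology and on the road. Under this \emph{mixed autonomy}, selfish route choice can be far more costly than in ordinary traffic \cite{lazar2020routing}. The loss grows with the \emph{degree of asymmetry} $k$, the largest ratio between the congestion caused by two vehicle types on one road. Lazar and Pedarsani \cite{lazar2021role} showed that for affine latencies tolls remove the loss entirely, provided that every type is charged its own price on every road.

That proviso is demanding. A toll operator can distinguish only a few classes of vehicles, and finer distinctions raise objections on grounds of privacy and fairness. For this reason \cite{lazar2021role} also studies \emph{anonymous} tolls, which use a single class, and places their worst-case inefficiency between roughly $7k/8$ and $4k^2/(3k+1)$. That paper leaves two questions open. The first is this gap. The second concerns everything between the two extremes: how should types be clustered into classes, how should the classes be tolled, and how does efficiency trade off against granularity?

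The difficulty is that types in one class face the same costs but have different effects on everyone else. Equilibria are not unique and the social cost is not convex. It is therefore not enough to support one good routing, since every equilibrium must be controlled.

We answer both questions, and most of our results hold for polynomial latencies of any degree $\sigma\ge1$. Worst-case statements allow any number of vehicle types. The results are these.
\begin{itemize}
\item For affine latencies, on every network and for every choice of classes, we give the exact value of the best tolls as a min--max formula and construct fixed tolls that attain it (Theorem~\ref{thm:minmax}). As a consequence, two classes per road are enough for optimality whenever each type has a single origin.
\item The price of committing to $q$ classes per road is exactly $k^{\sigma/q}$, and its order in $k$ is unchanged when the classes may depend on the demand (Theorem~\ref{thm:price}). In particular, the price of anonymity in the setting of \cite{lazar2021role} is exactly $k$.
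\item We characterize the Price of Anarchy of every tolling rule that uses no information about the network or the demand, for arbitrary continuous latencies (Theorem~\ref{thm:certificate}).
\item We find the best such rule with $q$ classes and its exact guarantee (Theorem~\ref{thm:agnostic}). For affine latencies and $q=1,2,3,\dots$ the guarantee has order $k,\,k^{2/3},\,k^{4/7},\dots$. Fully differentiated marginal cost tolls give exactly $(k+1)^2/(4k)$, which is worse for large $k$ than the best rule with two classes.
\end{itemize}

\noindent\textbf{Previous Work.} Marginal cost tolls are optimal when the social cost is convex, whether there is one vehicle type or several \cite{beckmann1956,dafermos1973,sandholm2005}. In mixed autonomy, Mehr and Horowitz \cite{mehr2019} gave optimal differentiated tolls for two types whose asymmetry is the same on all roads, and showed that anonymous tolls can fail. Lazar and Pedarsani gave optimal tolls with two price levels per road on parallel affine networks, and computed the best fixed anonymous toll on a two-road example \cite{lazar2020optimal}. Their later paper \cite{lazar2021role} is the closest to ours. The upper bounds in Theorems~\ref{thm:minmax} and~\ref{thm:price} build on its way of applying the variational inequality to tolled costs.

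Other ideas come from models in which all users congest equally. Tolls are obtained as linear programming duals in \cite{fleischer2004,karakostas2004}, for users who differ in their value of time. Brown and Marden \cite{brown2016} study tolls that group such users into a few bins, and \cite{brown2017} discusses the robustness of network-agnostic tolls. Theorem~\ref{thm:certificate} is a multitype, nonatomic relative of the smoothness and primal--dual methods for atomic congestion games \cite{roughgarden2015,bilo2018}, which are used in \cite{paccagnan2021} to optimize local tolls. Our setting requires one multiplier per vehicle type, and we realize the worst cases on networks in which every path is available.

\section{MODEL}

We use the model of \cite{lazar2021role}, with polynomial latencies as in \cite{lazar2020routing}. Write $[n]=\{1,\dots,n\}$, let $e_j$ be the $j$th unit vector, and let $|x|$ be the sum of the entries of a nonnegative vector $x$.

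A network is a directed graph whose $n$ edges are roads, shared by $m$ vehicle types. The demand is a finite list of commodities. Commodity $r$ sends $\beta_r$ units of nonatomic flow of type $j_r$ from $s_r$ to $s'_r$ along simple paths. The flow of type $j$ on road $i$ is $z_i^j$, and $z_i=(z_i^1,\dots,z_i^m)$. The feasible routings $z=(z_1,\dots,z_n)$ form a polytope $\cZ$.

Every vehicle on road $i$ experiences the latency
\begin{equation}\label{eq:latency}
c_i(z_i)=b_i+\ip{a_i}{z_i}^\sigma ,
\end{equation}
where $b_i\ge0$, $a_i\in\R^m_{\ge0}$ and $\sigma\ge1$. The coefficient $a_i^j$ is proportional to the road space taken by type $j$. Affine latencies have $\sigma=1$, and the usual Bureau of Public Roads model has $\sigma=4$. We write $\cC_{k,\sigma}$ for the family of functions \eqref{eq:latency} with $a_i^j\le k\,a_i^{j'}$ for all $j,j'$. The social cost is
\[
C(z)=\sum_{i\in[n]}|z_i|\,c_i(z_i).
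\]
Its minimum over $\cZ$ is $C^*$, and $z^*$ denotes a minimizer.

\begin{definition}
A \emph{classification} $\Pi$ gives, for each road $i$, a partition $\Pi_i$ of $[m]$ into \emph{classes}. It has \emph{granularity} $q$ if no road has more than $q$ classes. A \emph{toll} $\tau$ consists of continuous functions $\tau_i^j:\cZ\to\R$. It \emph{respects} $\Pi$ if $\tau_i^j=\tau_i^{j'}$ whenever $j$ and $j'$ share a class on road $i$. It is \emph{fixed} if the functions are constant.
\end{definition}

Anonymous tolls are the case $q=1$. A toll may be negative, and it may react to the flow of every type on every road. Our lower bounds hold against all such tolls.

\begin{definition}
A routing $\hz\in\cZ$ is a \emph{Wardrop Equilibrium} if each commodity $r$ uses only paths that are cheapest under the road costs $c_i(\hz_i)+\tau_i^{j_r}(\hz)$.
\end{definition}

Equivalently \cite{smith1979}, for every type $j$ and every $z\in\cZ$,
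\begin{equation}\label{eq:vi}
\sum_{i\in[n]}\big(c_i(\hz_i)+\tau_i^j(\hz)\big)(\hz_i^j-z_i^j)\le0 .
\end{equation}
Since $\cZ$ is a product over types, this is also equivalent to requiring the sum of \eqref{eq:vi} over $j$ for every $z\in\cZ$. That sum reads
\begin{equation}\label{eq:visum}
C(\hz)\le\sum_i|z_i|\,c_i(\hz_i)-\sum_{i,j}\tau_i^j(\hz)(\hz_i^j-z_i^j).
\end{equation}
The equilibria form a nonempty compact set. We write $E(\tau)$ for the largest social cost of an equilibrium under $\tau$.

\section{OPTIMAL TOLLS FOR GIVEN CLASSES}

Fix a network, a demand and a classification $\Pi$. The \emph{class counts} of a routing $z$ form the vector $Sz$ with entries
\[
(Sz)_{i,g}=\sum_{j\in g}z_i^j,\qquad i\in[n],\ g\in\Pi_i .
\]
Let $\cF=S\cZ$. For $f\in\cF$ let $\cZ(f)=\{z\in\cZ:Sz=f\}$, and define
\[
W(f)=\max_{z\in\cZ(f)}C(z),\qquad V(\Pi)=\min_{f\in\cF}W(f).
\]
Thus $V(\Pi)$ is what a planner could guarantee by imposing the class counts as quotas, with no say in who fills them.

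By Hoffman's error bound for linear systems \cite{hoffman1952}, there is a constant $H$ such that for all $f,f'\in\cF$, each point of $\cZ(f)$ lies within distance $H\|f-f'\|$ of $\cZ(f')$. Hence $W$ is continuous and the minimum is attained.

\begin{theorem}\label{thm:minmax}
Let the latencies be affine. Every toll that respects $\Pi$ has $E(\tau)\ge V(\Pi)$, and some fixed toll that respects $\Pi$ has $E(\tau)=V(\Pi)$. If the network is acyclic, this toll can be taken nonnegative.
\end{theorem}

\begin{proof}
For $f\in\cF$ define the affine function
\[
G_f(z)=\sum_i\Big(\sum_{g\in\Pi_i}f_{i,g}\Big)c_i(z_i).
\]
It agrees with $C$ on $\cZ(f)$. Both halves of the proof rest on this fact.

We first construct the toll. Let $f$ minimize $W$. Then $W(f)$ is the value of the linear program that maximizes $G_f$ over $\cZ$ subject to $Sz=f$. By duality, there are multipliers $\tau=(\tau_{i,g})$ for these constraints such that
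\begin{equation}\label{eq:dual}
G_f(z)-\ip{\tau}{Sz-f}\le W(f)\quad\text{for all }z\in\cZ .
\end{equation}
Charge class $g$ the fixed toll $\tau_{i,g}$ on road $i$, and let $\hz$ be any equilibrium. Apply \eqref{eq:visum} with any $z\in\cZ(f)$, and then \eqref{eq:dual} at $\hz$:
\[
C(\hz)\le G_f(\hz)-\ip{\tau}{S\hz-f}\le W(f)=V(\Pi).
\]
If the network is acyclic, number its nodes in topological order and add $M(v-u)$ to all tolls on each road from node $u$ to node $v$. All paths of a commodity change in cost by the same amount, and for large $M$ the tolls are nonnegative.

Now let $\tau$ be any toll that respects $\Pi$. Let $p_{i,g}(z)$ be the latency plus toll of class $g$ on road $i$. A routing $\hz$ is an equilibrium exactly when $S\hz$ minimizes $\ip{p(\hz)}{\cdot}$ over $\cF$. Consider the worst routings with given class counts,
\[
\mathcal{M}(f)=\{z\in\cZ(f):C(z)=W(f)\}.
\]
This set is nonempty, and it is convex because $C$ is affine on $\cZ(f)$. The map $\mathcal{M}$ has a closed graph because $W$ is continuous. Kakutani's fixed point theorem therefore applies to the correspondence
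\[
(f,z)\mapsto\Big(\argmin_{f'\in\cF}\ip{p(z)}{f'}\Big)\times\mathcal{M}(f)
\]
on $\cF\times\cZ$. At a fixed point $(\hat f,\hz)$ we have $S\hz=\hat f$, so $\hz$ is an equilibrium. Moreover $C(\hz)=W(\hat f)\ge V(\Pi)$.
\end{proof}

\begin{remark}
When every class is a single type, $V(\Pi)=C^*$, which recovers the optimality of differentiated tolls in \cite{lazar2021role}. When $q=1$, the theorem gives the best anonymous toll on every network. Minimizing $W$ is a nonconvex problem, as is minimizing $C$. However, any target $f\in\cF$ yields through \eqref{eq:dual} a fixed toll with $E(\tau)\le W(f)$.
\end{remark}

\begin{example}
Take two parallel roads with latencies $kz_1^1+z_1^2$ and $z_2^1+kz_2^2$, one unit of each type, and a single class. By symmetry, suppose road $1$ carries $f\le1$ units. The worst arrangement fills it with type $1$, so $W(f)=kf^2+(2-f)(1-f+k)$. Minimizing gives $V=(7k+3)/4-1/(k+1)$. This is the value found in \cite{lazar2020optimal} for fixed tolls. Theorem~\ref{thm:minmax} shows that flow-dependent anonymous tolls do no better.
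\end{example}

The theorem reduces the choice of classes to minimizing $V(\Pi)$, a problem that no longer involves equilibria. As a first use, we show that two price levels per road, which suffice on parallel networks \cite{lazar2020optimal}, suffice much more widely.

\begin{corollary}\label{cor:two}
Let the latencies be affine, and suppose that for each type, all commodities of that type have the same origin. Then some fixed toll with at most two classes per road makes every equilibrium optimal.
\end{corollary}

\begin{proof}
On road $i$, put the types with $z_i^{*j}>0$ in one class and the remaining types in the other. By Theorem~\ref{thm:minmax} it is enough to show that $C(z)=C^*$ for all $z\in\cZ(Sz^*)$.

Let $\mu=\nabla C(z^*)$, so that $\mu_i^j=c_i(z_i^*)+|z_i^*|a_i^j\ge0$. Let $d^j(v)$ be the distance from the origin of type $j$ to $v$ under the lengths $\mu^j$. By first-order optimality, $z^*$ sends type $j$ along shortest paths. Hence $\mu_i^j=d^j(v)-d^j(u)$ on every road $i$ from $u$ to $v$ with $z_i^{*j}>0$.

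A routing $z\in\cZ(Sz^*)$ sends type $j$ only along such roads, so $\ip{\mu}{z}=\sum_r\beta_rd^{j_r}(s'_r)=\ip{\mu}{z^*}$. It also has $|z_i|=|z_i^*|$ for all $i$. Therefore
\[
C(z)-C^*=\sum_i|z_i^*|\ip{a_i}{z_i-z_i^*}=\ip{\mu}{z-z^*}=0.\qedhere
\]
\end{proof}

\section{TOLLS WITH FEW CLASSES}

When a type travels between many origins and destinations, no bounded number of classes is enough. Vehicle classes are usually set for the long term, while prices are adjusted to the demand. The first two parts of the next theorem give the exact loss in that situation. The third part lets the classes depend on the demand as well.

\begin{theorem}\label{thm:price}
Fix $q\ge1$, and consider networks with latencies in $\cC_{k,\sigma}$.
\begin{enumerate}
\item Every network has a classification of granularity $q$ such that, for every demand, some nonnegative toll respecting it has
\[
E(\tau)\le k^{\sigma/q}\,C^* .
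\]
The toll on a road varies only with the class counts on that road, and it is fixed if $\sigma=1$.
\item For every $\epsilon>0$ there is a network with the following property. For every classification of granularity $q$, there is a demand with $C^*>0$ under which all tolls respecting the classification have
\[
E(\tau)\ge(k^{\sigma/q}-\epsilon)\,C^* .
\]
\item There are a network and a demand with $C^*>0$ such that all tolls respecting any classification of granularity $q$ have $E(\tau)\ge\kappa\,k^{\sigma/q}C^*$. Here $\kappa>0$ depends only on $q$ and $\sigma$.
\end{enumerate}
\end{theorem}

The lower bounds must handle classifications that ignore a vehicle's coefficient on the road being tolled. For instance, an operator could use an uncongested access road to charge for congestion caused elsewhere. We defeat all such designs by counting the distinctions that a classification can make. The two lemmas used below are proved in the appendix.

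\begin{proof}
Let $\gamma=k^{1/q}$.

\emph{Part 1.} On road $i$, round each $a_i^j$ up to the nearest of the $q$ values $\gamma^g\min_{j'}a_i^{j'}$, $g\in[q]$. Call the result $\tilde a_i^j$, so that $a_i^j\le\tilde a_i^j\le\gamma a_i^j$. Types with the same rounded value form a class. Let $Y_i(z)=\ip{\tilde a_i}{z_i}$ and $Y_i^*=Y_i(z^*)$, and levy
\[
\tau_i^j(z)=|z_i^*|\,\tilde a_i^j\int_0^1\sigma\big((1-t)Y_i^*+tY_i(z)\big)^{\sigma-1}dt .
\]
For $\sigma=1$ this is the fixed toll $|z_i^*|\tilde a_i^j$. By construction,
\[
\sum_j\tau_i^j(z)(z_i^j-z_i^{*j})=|z_i^*|\big(Y_i(z)^\sigma-(Y_i^*)^\sigma\big).
\]
Apply \eqref{eq:visum} with $z=z^*$ and use $c_i(\hz_i)\le b_i+Y_i(\hz)^\sigma$. The terms in $Y_i(\hz)$ cancel, leaving
\[
C(\hz)\le\sum_i|z_i^*|\big(b_i+(Y_i^*)^\sigma\big)\le\gamma^\sigma C^* .
\]

\emph{The network for Parts 2 and 3.} Take $D$ hubs $v\in[D]$. For each nonempty $B\subseteq[D]$ take a destination $o_B$, and join each hub in $B$ to it by a road of zero latency. Let $K$ be the number of these roads. Choose an integer $P\ge1$ with $q^{K/P}\le2$, take origins $s\in[P]$, and add a road $(s,v)$ from every origin to every hub. The paths from $s$ to $o_B$ then correspond to the hubs in $B$.

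There is one vehicle type for each array $u\in\{0,\dots,q\}^{P\times D}$. Road $(s,v)$ has zero free-flow latency, and type $u$ has coefficient $\gamma^{u_{sv}}$ on it. All latencies lie in $\cC_{k,\sigma}$. Call a set of types \emph{indistinguishable} if they share a class on every road.

\begin{lemma}\label{lma:confusion}
Let $N\ge2$, and let $D$ be large enough in terms of $N$ and $q$. For every classification of granularity $q$ there are an origin $s$, a set $B$ of $N$ hubs, a level $\ell\in\{0,\dots,q-1\}$ and indistinguishable types $u^v$, $v\in B$, such that
\[
u^v_{sv}\le\ell<u^v_{sv'}\quad\text{for all distinct }v,v'\in B .
\]
\end{lemma}

\begin{lemma}\label{lma:pool}
Suppose that some of the commodities have the same origin, the same destination and indistinguishable types. Under any toll that respects the classification, there is an equilibrium in which these commodities all split over their paths in the same proportions.
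\end{lemma}

\emph{Part 2.} Given the classification, apply Lemma~\ref{lma:confusion}. Let the demand be one unit of each type $u^v$ from $s$ to $o_B$. Sending $u^v$ through hub $v$ shows that $C^*\le N\gamma^{\ell\sigma}$.

By Lemma~\ref{lma:pool}, there is an equilibrium in which each of these types sends the same fraction $\pi_v$ through hub $v$. Road $(s,v)$ then carries $N\pi_v$ units, with latency at least $((N-1)\gamma^{\ell+1}\pi_v)^\sigma$. Since $\sum_v\pi_v^{\sigma+1}\ge N^{-\sigma}$,
\[
E(\tau)\ge N\Big(\frac{N-1}{N}\gamma^{\ell+1}\Big)^\sigma\ge\Big(1-\frac1N\Big)^\sigma\gamma^\sigma C^* .
\]
Taking $N$ large proves the claim.

\emph{Part 3.} Use the network for $N=2$. For every tuple $(u,s,v,v',\ell)$ with $u_{sv}\le\ell<u_{sv'}$, create a commodity of $\gamma^{-\ell}$ units of type $u$ from $s$ to $o_{\{v,v'\}}$. For every pair $(s,v)$, also send one unit of the all-zero type from $s$ to $o_{\{v\}}$. The number $R$ of commodities depends only on $q$.

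If each commodity goes through its hub $v$, it adds at most $1$ to $|z_i|$ and at most $1$ to $\ip{a_i}{z_i}$ on a single congestible road. Hence $C^*\le R^{\sigma+1}$.

For any classification, Lemma~\ref{lma:confusion} supplies two of these commodities, $(u^v,s,v,v',\ell)$ and $(u^{v'},s,v',v,\ell)$, with indistinguishable types. In the equilibrium of Lemma~\ref{lma:pool}, one of the two hubs, say $v'$, receives at least half of each. Road $(s,v')$ then has latency at least $(\gamma/2)^\sigma$, and it carries at least one unit of flow. So the claim holds with $\kappa=2^{-\sigma}R^{-\sigma-1}$.
\end{proof}

\begin{remark}
For $k=2$ and $\sigma=4$, the exact worst-case losses with one, two and four classes are $16$, $4$ and $2$. For $q=\sigma=1$ the toll of Part 1 is $|z_i^*|\max_ja_i^j$. The anonymous toll of \cite{lazar2021role} has a minimum in place of this maximum. Part 2 shows that the resulting factor $k$ is the best possible.
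\end{remark}

\section{NETWORK-AGNOSTIC TOLLS}

The tolls above are computed from the whole network and its demand. We now consider an operator who knows only the road being tolled, as in the marginal cost tolling examined in \cite{lazar2021role}.

Let $\cC$ be any family of continuous latency functions $\R^m_{\ge0}\to\R_{\ge0}$ containing some $c_0$ that is positive at all nonzero flows. A \emph{rule} assigns to each $c\in\cC$ continuous functions $\tau_c^j:\R^m_{\ge0}\to\R$. On any road with latency $c$ and flow $x$, type $j$ is charged $\tau_c^j(x)$. The rule has granularity $q$ if, for each $c$, there are at most $q$ distinct functions among $\tau_c^1,\dots,\tau_c^m$. Types with the same function form a class. The \emph{Price of Anarchy} (PoA) of a rule is the least $\rho$ such that $E(\tau)\le\rho\,C^*$ for all networks with latencies in $\cC$ and all demands. We write
\[
J_c(x)=|x|\,c(x),\qquad p_c^j(x)=c(x)+\tau_c^j(x).
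\]

\subsection{The Price of Anarchy of a Rule}

\begin{theorem}\label{thm:certificate}
Let $1\le\rho<\infty$. A rule has PoA at most $\rho$ if and only if there are $\lambda_1,\dots,\lambda_m>0$ such that
\begin{equation}\label{eq:cert}
J_c(x)+\sum_j\lambda_j\,p_c^j(x)(y^j-x^j)\le\rho\,J_c(y)
\end{equation}
for all $c\in\cC$ and all $x,y\in\R^m_{\ge0}$.
\end{theorem}

\begin{proof}
For sufficiency, sum \eqref{eq:cert} over the roads with $x=\hz_i$ and $y=z_i^*$. By \eqref{eq:vi}, the total coefficient of each $\lambda_j$ is nonnegative, so $C(\hz)\le\rho\,C^*$.

For necessity, associate with each triple $(c,x,y)$ the vector $\Delta(c,x,y)\in\R^{m+1}$ with entries
\[
\Delta_0=J_c(x)-\rho J_c(y),\qquad \Delta_j=p_c^j(x)(y^j-x^j).
\]
The following lemma, proved in the appendix, turns such triples into a network.

\begin{lemma}\label{lma:realize}
If a finite positive combination of vectors $\Delta(c,x,y)$ has all entries positive, then the PoA exceeds $\rho$.
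\end{lemma}

So if the PoA is at most $\rho$, the convex cone generated by these vectors misses the open positive orthant. By separation, some nonzero $(\lambda_0,\dots,\lambda_m)\ge0$ has nonpositive inner product with every $\Delta(c,x,y)$.

Suppose $\lambda_0=0$, and pick $j$ with $\lambda_j>0$. Letting $y$ differ from $x$ only in entry $j$ shows that $p_c^j(x)=0$ whenever $x^j>0$, and so everywhere by continuity. Type $j$ is then indifferent between one road with latency $c_0$ and an arbitrarily long chain of such roads, which makes the PoA infinite. Hence we may take $\lambda_0=1$, and this gives \eqref{eq:cert}. Setting $(c,x,y)=(c_0,e_j,0)$ in \eqref{eq:cert} shows that $\lambda_j\neq0$.
\end{proof}

We first apply the theorem to two familiar rules. The proof is in the appendix.

\begin{corollary}\label{cor:baseline}
Let $\cC=\cC_{k,\sigma}$ and $m\ge2$.
\begin{enumerate}
\item If $k^\sigma\ge\sigma+1$, the PoA without tolls is at most $k^\sigma$.
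\item If $\sigma=1$, the PoA of the marginal cost tolls $\tau_c^j(x)=a^j|x|$ is exactly $(k+1)^2/(4k)$.
\end{enumerate}
\end{corollary}

The first part and Theorem~\ref{thm:price} show that once $k^\sigma\ge\sigma+1$, the best anonymous tolls have the same worst case as no tolls at all. The second part replaces the lower bound of order $\sqrt k$ in \cite{lazar2021role} by the exact value, which has order $k$.

\subsection{The Optimal Rule}

Let $\theta=\sigma/(\sigma+1)$. Let $\psi(t)=\theta t+1-\theta$ be the tangent to $t^\theta$ at $t=1$, so that $\psi(t)\ge t^\theta$. Define
\begin{equation}\label{eq:gamma}
\Gamma_q=\min_{0<t_0\le\dots\le t_q=kt_0}\ \max_{g\in[q]}\Big(\frac{\psi(t_g)}{t_{g-1}^\theta}\Big)^{\sigma+1}.
\end{equation}
The minimum is attained because the objective diverges as $t_0\to0$ or $t_0\to\infty$. We have $\Gamma_q\ge1$ and $\Gamma_1=k^\sigma$.

\begin{theorem}\label{thm:agnostic}
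Let $\cC=\cC_{k,\sigma}$. For every $m$, some rule of granularity $q$ with nonnegative tolls has PoA at most $\Gamma_q$. For every $\epsilon>0$ and all sufficiently large $m$, every rule of granularity $q$ has PoA at least $\Gamma_q-\epsilon$.
\end{theorem}

The rule is as follows. Let $(t_g)$ attain \eqref{eq:gamma}. On a road with parameters $b$ and $a\neq0$, set $\alpha=\min_ja^j/t_0$. Put type $j$ in the first class $g\in[q]$ with $a^j\le\alpha t_g$, and give it the weight $w^j=(\alpha t_{g-1})^\theta$. If $a=0$, set $w=0$. Charge
\begin{equation}\label{eq:rule}
\tau_c^j(x)=k^\sigma\big(b+(\sigma+1)w^j\ip{w}{x}^\sigma\big)-c(x).
\end{equation}
This toll can be computed from the class counts and the travel time on the road. Marginal cost tolls weight a vehicle by its coefficient $a^j$, whereas this rule uses a rounded $\theta$th power of it.

\begin{proof}
\emph{Upper bound.} For $a\ne0$,
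\begin{align*}
\ip{w}{x}&\le\sum_j(a^j)^\theta x^j\le|x|^{1-\theta}\ip{a}{x}^\theta\\
&\le\alpha^\theta\sum_j\psi(a^j/\alpha)\,x^j\le\Gamma_q^{1-\theta}\ip{w}{x}.
\end{align*}
The second step is H\"older's inequality. The third is the weighted arithmetic--geometric mean inequality, as in the usual proof of Kantorovich-type inequalities. The last is \eqref{eq:gamma}. Raising to the power $\sigma+1$ shows that the convex function $\Phi_c(x)=b|x|+\ip{w}{x}^{\sigma+1}$ satisfies
\[
\Phi_c\le J_c\le\Gamma_q\Phi_c ,
\]
and this also holds when $a=0$.

Under \eqref{eq:rule} we have $p_c=k^\sigma\nabla\Phi_c$. So by \eqref{eq:vi}, every equilibrium minimizes $\Phi(z)=\sum_i\Phi_{c_i}(z_i)$ over $\cZ$. Hence
\[
C(\hz)\le\Gamma_q\Phi(\hz)\le\Gamma_q\Phi(z^*)\le\Gamma_qC^* .
\]
All weights are at least $(\min_ja^j)^\theta$, so $k^\sigma w^j\ip{w}{x}^\sigma\ge\ip{a}{x}^\sigma$ and the tolls are nonnegative.

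\emph{Lower bound.} If $k=1$ then $\Gamma_q=1$, so assume $k>1$. Fix an integer $L\ge1$ and let $\zeta=k^{1/L}$. Take a rule of granularity $q$ with PoA $\rho\le\Gamma_q$, and let $\lambda$ be given by Theorem~\ref{thm:certificate}. We show that $\Gamma_q\le\zeta^{2(\sigma+1)}\rho$ once $m$ is large in terms of $L,q,k,\sigma$. Taking $L$ large then proves the theorem.

We use one consequence of \eqref{eq:cert}. Suppose a convex combination $\bar y=\sum_\nu\omega_\nu y_\nu$ satisfies $\sum_{j\in g}\lambda_j\bar y^j=\sum_{j\in g}\lambda_jx^j$ for every class $g$ of $c$. Since $p_c^j(x)$ is constant on classes, averaging \eqref{eq:cert} over the $y_\nu$ cancels the middle term and gives
\begin{equation}\label{eq:avg}
J_c(x)\le\rho\sum_\nu\omega_\nu J_c(y_\nu).
\end{equation}

\emph{Step 1: many types have nearly equal multipliers.} For the latency $c(x)=|x|^\sigma$, some class contains at least $m/q$ types. If $j$ and $j'$ are in it, then \eqref{eq:avg} with $x=e_j/\lambda_j$ and the single point $y=e_{j'}/\lambda_{j'}$ gives $(\lambda_{j'}/\lambda_j)^{\sigma+1}\le\rho\le\Gamma_q$. For large $m$, the pigeonhole principle therefore yields $L+1$ types whose multipliers lie in an interval $[\bar\lambda,\zeta\bar\lambda]$. Call these types \emph{selected}, and put $\bar e_j=(\bar\lambda/\lambda_j)e_j$ for each of them.

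\emph{Step 2: a road on which these types differ.} Consider the latency $c$ with $b=0$ that gives the selected types the coefficients $1,\zeta,\dots,\zeta^L=k$ and gives all other types the coefficient $1$. Let $g=1,\dots,q'$ index its classes that contain selected types. Let $\la_g$ and $\ua_g$ be the least and greatest coefficients of selected types in class $g$, attained by types $j(g)$ and $j'(g)$. Order the classes so that $1=\la_1<\dots<\la_{q'}$.

For a probability vector $\pi$ on $[q']$, let $A=\sum_g\pi_g\la_g^\theta$ and set
\[
x=\sum_g\pi_g\bar e_{j'(g)},\quad y_g=\frac{A}{\la_g^\theta}\,\bar e_{j(g)},\quad\omega_g=\frac{\pi_g\la_g^\theta}{A}.
\]
Both $x$ and $\sum_g\omega_gy_g$ have $\lambda$-weighted total $\bar\lambda\pi_g$ in class $g$. Also $J_c(y_g)\le A^{\sigma+1}$ and $J_c(x)\ge\zeta^{-\sigma-1}(\sum_g\pi_g\ua_g)^\sigma$. With $\Lambda=\zeta\rho^{1-\theta}$, inequality \eqref{eq:avg} gives
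\[
F(\pi):=\Lambda\sum_g\pi_g\la_g^\theta-\Big(\sum_g\pi_g\ua_g\Big)^\theta\ge0 .
\]

\emph{Step 3: thresholds for \eqref{eq:gamma}.} Let $\pi^*$ minimize $F$ over the simplex, and let $\alpha=\sum_g\pi_g^*\ua_g$. The derivative of $F$ at $\pi^*$ toward vertex $g$ is nonnegative. Adding $F(\pi^*)\ge0$ to it gives $\Lambda\la_g^\theta\ge\alpha^\theta+\theta\alpha^{\theta-1}(\ua_g-\alpha)$, that is,
\begin{equation}\label{eq:tangent}
\psi(\ua_g/\alpha)\le\Lambda(\la_g/\alpha)^\theta\quad\text{for all }g\in[q'].
\end{equation}
Set $t_{g-1}=\la_g/\alpha$ for $g\in[q']$, and $t_g=k/\alpha$ for $q'\le g\le q$. These thresholds are feasible in \eqref{eq:gamma}.

For each $g\in[q]$ there is a class $h\le\min(g,q')$ with $t_g\le\zeta\ua_h/\alpha$. If $g<q'$, take the class of the selected type with coefficient $\la_{g+1}/\zeta$. If $g\ge q'$, take the class of the one with coefficient $k$. By \eqref{eq:tangent},
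\[
\psi(t_g)\le\zeta\,\psi(\ua_h/\alpha)\le\zeta\Lambda\,t_{h-1}^\theta\le\zeta\Lambda\,t_{g-1}^\theta .
\]
Thus $\Gamma_q\le(\zeta\Lambda)^{\sigma+1}=\zeta^{2(\sigma+1)}\rho$.
\end{proof}

The next proposition, proved in the appendix, gives the growth rate of $\Gamma_q$.

\begin{proposition}\label{prop:rate}
For all $k$, $q$ and $\sigma$,
\[
(\sigma+1)^{-(\sigma+1)}\,k^{\theta/(1-\theta^q)}\le\Gamma_q\le k^{\theta/(1-\theta^q)} .
\]
For $m\ge2$, every rule for $\cC_{k,\sigma}$, of any granularity, has PoA at least $k^\theta/2^{\sigma+1}$.
\end{proposition}

\begin{remark}
Knowledge of the network and differentiation are complements. With one class, knowledge does not improve the worst case, which is $k^\sigma$ in both Theorem~\ref{thm:price} and Theorem~\ref{thm:agnostic}. As classes are added, the exponent $\sigma/q$ of an informed operator falls to zero, and order $\log k$ classes make the loss bounded. The exponent of an agnostic operator falls only to $\theta$. For fixed $\sigma$, order $\log\log k$ classes already bring that operator within a constant factor of full differentiation.
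\end{remark}

\section{CONCLUSION AND FUTURE WORK}

We determined what tolls can achieve when they distinguish only classes of vehicles. For affine latencies, class-based tolls are exactly as powerful as quotas on class counts, and fixed tolls have all of this power. Committing to $q$ classes per road costs a factor $k^{\sigma/q}$ in the worst case when prices are tuned to the network and demand, and a factor $\Gamma_q$ when they are not. Explicit classes and tolls attain both values.

Several questions remain. Theorem~\ref{thm:minmax} uses affine latencies in both directions, and we have no formula for individual networks when $\sigma>1$. For classes tailored to the demand, we determined the order of the loss in $k$ but not its constant. Our lower bounds use many types whose relative coefficients change from road to road, so more structured fleets may allow better guarantees. Theorems~\ref{thm:minmax} and~\ref{thm:certificate} apply to such fleets unchanged and give a way to compute those guarantees.

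\section{APPENDIX}

\subsection{Proof of Lemma~\ref{lma:confusion}}

There are $(q+1)^{PD}$ types and $PD+K$ roads. By the pigeonhole principle, some set $U$ of indistinguishable types has size at least $(q+1)^{PD}/q^{PD+K}$. Let $U_s$ be the set of rows $(u_{sv})_{v\in[D]}$ of arrays $u\in U$. Since $U\subseteq U_1\times\dots\times U_P$, some origin $s$ has
\[
\#U_s\ge(1+1/q)^Dq^{-K/P}\ge\tfrac12(1+1/q)^D .
\]
A row is determined by its $q$ sublevel sets $\{v:u_{sv}\le\ell\}$, $\ell=0,\dots,q-1$. So for some $\ell$, the family
\[
\mathcal{A}=\big\{\{v:u_{sv}\le\ell\}:u\in U\big\}
\]
has at least $(\#U_s)^{1/q}$ members. This is exponential in $D$, so for large $D$ it exceeds $\sum_{h<N}\binom Dh$.

The Sauer--Shelah lemma \cite{sauer1972} states that for any family of more than $\sum_{h<N}\binom Dh$ subsets of $[D]$, there is a set $B$ of size $N$ such that every subset of $B$ is the intersection of $B$ with a member of the family. For each $v\in B$, choose $u^v\in U$ whose sublevel set meets $B$ in exactly $\{v\}$. \hfill\qed

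\subsection{Proof of Lemma~\ref{lma:pool}}

Describe a routing by one probability vector over paths for each commodity, using a single shared vector for the commodities in question. These commodities have the same paths and face the same cost on each path. So for every vector, including the shared one, the set of probability vectors supported on cheapest paths is well defined, nonempty and convex. Costs are continuous, so this best-response correspondence has a closed graph. Kakutani's theorem gives a fixed point, which is the required equilibrium. \hfill\qed

\subsection{Proof of Lemma~\ref{lma:realize}}

By continuity we may assume that the weights and flows in the combination are rational. After scaling the weights and repeating triples, we have a finite list $(c_\nu,x_\nu,y_\nu)$ for which $\bar\Delta=\sum_\nu\Delta(c_\nu,x_\nu,y_\nu)$ has positive entries. Write $x_\nu^j=\beta X_\nu^j$ and $y_\nu^j=\beta Y_\nu^j$, where $\beta>0$ and $X_\nu^j,Y_\nu^j\in\{0,\dots,N\}$ for some $N\ge1$.

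\emph{Resources and strategies.} Create a resource $(\nu,h)$ for each $\nu$ and each $h\in\mathbb{Z}_N$. Create a population $(j,h)$ of $\beta$ units of type $j$ for each $j\in[m]$ and $h\in\mathbb{Z}_N$. Its first strategy is the set of resources $(\nu,h+l)$ over all $\nu$ and $1\le l\le X_\nu^j$. Its second strategy is defined in the same way from $Y_\nu^j$. If all populations use their first strategies, resource $(\nu,h)$ carries the flow $x_\nu$. If all use their second strategies, it carries $y_\nu$.

\emph{A base graph.} Order the resources linearly, and represent $(\nu,h)$ by a chain of $M$ roads with latency $c_\nu$. Give each population its own origin and destination. For each strategy $Q$ of each population, add a private set $\mathcal{K}_Q$ of \emph{connector} roads with latency $c_0$. They lead from the origin through the chains of $Q$, in order, to the destination. The graph is acyclic, but it has unwanted paths that mix connectors of different strategies.

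\emph{Removing the unwanted paths.} We pass to a covering graph, using the voltage construction \cite{gross1987}. Let $\mathcal{K}$ be the set of all connectors. Let $\Xi$ be the quotient of $\mathbb{F}_2^{\mathcal{K}}$ by the span of the indicator vectors of the sets $\mathcal{K}_Q$. The network has a node $(v,\xi)$ for each base node $v$ and each $\xi\in\Xi$. For every $\xi$, a base road from $v$ to $v'$ yields a road with the same latency from $(v,\xi)$ to $(v',\xi+\chi)$. Here $\chi$ is the image in $\Xi$ of the road's unit vector if the road is a connector, and $\chi=0$ otherwise. Each population yields, for every $\xi$, a commodity of the same type and size from copy $\xi$ of its origin to copy $\xi$ of its destination.

The paths of this commodity are the lifts of those base paths from the origin to the destination whose set of connectors is a union of sets $\mathcal{K}_Q$. Such a base path contains exactly one connector that leaves an origin, and so does each $\mathcal{K}_Q$. The union is therefore a single $\mathcal{K}_Q$, where $Q$ is a strategy of this population. So the commodity has exactly two paths, one for each strategy. As $\xi$ varies, the lifts of a base path cover every copy of each of its roads exactly once.

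\emph{Costs.} Let $\hz$ send every commodity along its first path, and let $z$ send every commodity along its second. Each copy of a road in resource $(\nu,h)$ carries $x_\nu$ under $\hz$ and $y_\nu$ under $z$. The group $\Xi$, the connectors and their flows do not depend on $M$. Under $\hz$, the cost of the second path of a commodity of type $j$ thus exceeds that of its first path by $M\bar\Delta_j/\beta+O(1)$. Likewise,
\[
C(\hz)-\rho\,C(z)=(\#\Xi)\,M\bar\Delta_0+O(1).
\]
For large $M$, the routing $\hz$ is an equilibrium and $C(\hz)>\rho\,C^*$. \hfill\qed

\subsection{Proof of Corollary~\ref{cor:baseline}}

\emph{Part 1.} With no tolls, $\rho=k^\sigma$ and all $\lambda_j=\sigma+1$, inequality \eqref{eq:cert} reads
\[
c(x)\big((\sigma+1)|y|-\sigma|x|\big)\le k^\sigma J_c(y).
\]
This is clear if the bracket is nonpositive. Otherwise let $\la=\min_ja^j$. We have $c(x)\le b+(k\la|x|)^\sigma$, and $|x|^\sigma((\sigma+1)|y|-\sigma|x|)\le|y|^{\sigma+1}$ by convexity. So the left side is at most
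\[
(\sigma+1)b|y|+k^\sigma\la^\sigma|y|^{\sigma+1}\le k^\sigma J_c(y).
\]

\emph{Part 2.} Here $p_c=\nabla J_c$. Take all $\lambda_j=1$. The case $a=0$ is trivial, so write $\ip{a}{x}=A|x|$ and $\ip{a}{y}=A'|y|$ with $A,A'>0$ and $1/k\le A/A'\le k$. The left side of \eqref{eq:cert} is
\[
b|y|+(A+A')|x||y|-A|x|^2\le b|y|+\frac{(A+A')^2}{4AA'}A'|y|^2 ,
\]
which is at most $\frac{(k+1)^2}{4k}J_c(y)$.

Conversely, suppose the PoA is at most $\rho$. The set of multipliers satisfying \eqref{eq:cert} is convex and invariant under permutations of the types. It therefore contains a vector with all entries equal. Take $b=0$, $a^1=k$, $a^j=1$ for $j\ne1$, $x=\frac{k+1}{2k}e_1$ and $y=e_2$. Then $\ip{\nabla J_c(x)}{y-x}=0$ and $J_c(y)=1$, so \eqref{eq:cert} gives $\rho\ge J_c(x)=(k+1)^2/(4k)$. \hfill\qed

\subsection{Proof of Proposition~\ref{prop:rate}}

We have $\max(1,t)/(\sigma+1)\le\psi(t)\le\max(1,t)$. It is thus enough to show that \eqref{eq:gamma} equals $k^{\theta/(1-\theta^q)}$ when $\psi(t)$ is replaced by $\max(1,t)$.

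Put $u_g=\ln t_g$, and let $v$ be the logarithm of the largest ratio $\max(1,t_g)/t_{g-1}^\theta$. Then $u_0\ge-v/\theta$ and $u_g\le v+\theta u_{g-1}$ for all $g$. Iterating,
\[
\ln k=u_q-u_0\le(1-\theta^q)\Big(\frac{v}{1-\theta}-u_0\Big)\le\frac{(1-\theta^q)\,v}{\theta(1-\theta)} .
\]
Since $1/(1-\theta)=\sigma+1$, this says $(\sigma+1)v\ge\theta\ln k/(1-\theta^q)$. Equality is attained by taking $u_0=-v/\theta$ and $u_g=v+\theta u_{g-1}$. This sequence is nondecreasing and has $u_1=0$, so every ratio equals $e^v$.

For the last claim, take $b=0$, $a^2=k$ and $a^j=1$ for $j\ne2$. The flow $x=e_1+k^{-\theta}e_2$ has $J_c(x)\ge k^{(1-\theta)\sigma}=k^\theta$. It is the midpoint of $2e_1$ and $2k^{-\theta}e_2$, and $J_c$ equals $2^{\sigma+1}$ at both points. Averaging \eqref{eq:cert} over these two values of $y$ gives $k^\theta\le2^{\sigma+1}\rho$. \hfill\qed

\end{document}
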